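# The Price of Hindsight in Preferential Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferential Temporal Difference (PTD) learning uses one number, the preference, to decide both how much a state is updated and how much it serves as a target. Its guarantees assume that the preference is a fixed function of the state. Natural ways of learning preferences, such as favouring surprising transitions or successful trajectories, break this assumption and can bias the estimates. We determine the worst-case error exactly, for every discount factor $\gamma$ and every number $\ell$ of future steps that the preferences may see, when the features can represent the values of the preferred states. Measured in units of the variance of the return, the squared error is $0$ for $\ell=0$ and exactly $1$ for $\ell=1$. With unlimited hindsight it is asymptotic to $\frac{3\sqrt6}{8}(1-\gamma)^{-1/2}$. If preferences never fall below $\mu\le1/2$, it has order $\min\{\ell,(1-\gamma)^{-1/2},\mu^{-1/2}\}$. The upper bounds hold for the online algorithm with arbitrary non-stationary preferences. The lower bounds need only one feature, and for $\mu=0$ a look-up table attains the same order.

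## 1. Introduction

An agent with limited capacity has to choose which predictions to learn. Anand and Precup (2021) proposed PTD for this purpose. A state with preference $\beta$ receives a fraction $\beta$ of the usual Temporal Difference (TD) update, and earlier states bootstrap from it with the same weight. They showed that PTD converges with linear function approximation when $\beta$ is a fixed function of the state. They also suggested that states on successful trajectories deserve attention, and left the learning of preferences to future work.

Preferences taken from the data can be correlated with the rewards that follow. Consider an agent that walks to the end of a long corridor, receives $+1$ or $-1$ with equal probability, and walks back. Every true value is $0$. The agent observes only its distance $k$ from the end and stores one estimate $w_k$ per distance. It gives preference $1$ to winning trips and $0$ to losing trips. The fixed point satisfies
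$$w_0=1+\gamma w_1,\qquad 2w_k=\gamma(w_{k-1}+w_{k+1}),$$
so $w_0\to(1-\gamma^2)^{-1/2}$ as the corridor grows. Two effects are at work:

**1. Selection:** The agent learns from lucky outcomes only. A Monte Carlo estimate on the same trips would give $w_0=1$.

**2. Amplification:** Bootstrapping feeds this error back into the targets. For $\gamma=0.99$, PTD gives $w_0\approx7$.

The first effect is well known. In this paper, we find the exact worst case of the two combined. The answer shows how far the guarantees of PTD extend: it tolerates every preference rule that uses only the past, and each step of hindsight has a known cost.

## 2. Preliminaries and Notation

A fixed policy induces a finite, irreducible, aperiodic Markov chain $(s_t)$. Given the past, the law of $(r_{t+1},s_{t+1})$ depends only on $s_t$, and rewards are bounded. Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. The return is $G_t=\sum_{j\ge0}\gamma^jr_{t+j+1}$, and $v(s)=\mathbb E[G_t\mid s_t=s]$.

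Let $\mathcal F_t$ be generated by $s_0,r_1,\dots,r_t,s_t$ and by the agent's random coins, which are independent of the trajectory. The noise
$$\varepsilon_t=r_{t+1}+\gamma v(s_{t+1})-v(s_t)$$
is bounded, $\mathcal F_{t+1}$-measurable, and has mean zero given $\mathcal F_t$. Let $\sigma^2$ be its stationary variance. Since $G_t-v(s_t)=\sum_j\gamma^j\varepsilon_{t+j}$, the stationary variance of the return about its value is
$$V=\mathbb E\,(G_t-v(s_t))^2=\frac{\sigma^2}{1-\gamma^2}.$$

With features $\phi_t=\phi(s_t)$ and preferences $\beta_t\in[0,1]$, online PTD starts from a fixed $w_0$ and $e_{-1}=0$ and performs
$$
\begin{aligned}
e_t&=\gamma(1-\beta_t)e_{t-1}+\beta_t\phi_t,\\
w_{t+1}&=w_t+\alpha_t\,(r_{t+1}+\gamma w_t^T\phi_{t+1}-w_t^T\phi_t)\,e_t.
\end{aligned}\tag{1}
$$

## 3. Preferences Chosen in Hindsight

A preference sequence has **lookahead** $\ell\in\{0,1,\dots,\infty\}$ if every $\beta_t$ is $\mathcal F_{t+\ell}$-measurable. It has **floor** $\mu\in[0,1)$ if $\beta_t\ge\mu$ for all $t$. We do not require it to be stationary or to change slowly.

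Any rule based on the history and the current weights has lookahead $0$. A rule that also reads the current TD-error has lookahead $1$. A rule applied to a stored trajectory may have any lookahead.

Let $x_t=w_t^T\phi_t-v(s_t)$ be the prediction error, and let $\tau_T=\sum_{t<T}\alpha_t$. For a random sequence $U_t$, write $\langle U\rangle_T=\tau_T^{-1}\sum_{t<T}\alpha_t\,\mathbb E\,U_t$. We judge PTD on the states that it prefers:
$$\mathcal E=\limsup_{T\to\infty}\,\langle\beta x^2\rangle_T.$$

To describe the worst case, define
$$g(\rho)=\frac{2\rho}{\gamma}-1-\rho^2,\qquad S_\ell(\rho)=\sum_{0\le j<\ell}\rho^{2j},\qquad \eta=\frac{1-\sqrt{1-\gamma^2}}{\gamma}.$$
The function $g$ vanishes at $\eta$ and is positive on $(\eta,\gamma]$. The **hindsight factor** is
$$\kappa_\ell=\inf_{\eta<\rho\le\gamma}\ \frac{(1-\gamma^2)\,\rho^2\,S_\ell(\rho)}{\gamma^2\,g(\rho)}.\tag{2}$$

**Lemma 1.** *We have $\kappa_0=0$, $\kappa_1=1$ and $\kappa_\ell\le\min\{\ell,\sqrt H\}$. As $\gamma\to1$, $\kappa_\ell\to\ell$ for each finite $\ell$, and $\kappa_\infty/\sqrt H\to3\sqrt6/8$.*

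This is a calculation in one variable, given in Appendix A.1.

## 4. Error of PTD under Hindsight

We use two assumptions.

**Assumption 1.** There is a vector $w^*$ such that $\beta_t\,(w^{*T}\phi_t-v(s_t))=0$ for all $t$.

**Assumption 2.** $\alpha_t=\alpha(t+1)^{-a}$ for some $\alpha>0$ and $a\in(2/3,1]$.

Assumption 1 removes approximation error, so that any remaining error is due to hindsight. States that are never preferred, such as aliased states, may have arbitrary features.

Our first tool is an inequality for a single step of the trace. It is here that we use the tie between updating and bootstrapping.

**Lemma 2.** *Let $\rho\in(\eta,\gamma]$, $g=g(\rho)$, $\beta\in[\mu,1]$ and $x,z\in\mathbb R$. Put $y=\gamma(1-\beta)z+\beta x$ and*
$$W=g\beta x^2+(y-\rho z)^2+\frac{\mu}{1-\mu}(x-y)^2.$$
*Then*
$$W+\rho^2(y^2-z^2)\le\frac{2\rho}{\gamma}(y-\gamma z)\,x.$$

*Proof.* Consider
$$\Delta(\beta)=\frac{2\rho}{\gamma}(y-\gamma z)x-g\beta x^2-(y-\rho z)^2-\rho^2(y^2-z^2).$$
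This is a quadratic in $\beta$ with leading coefficient $-(1+\rho^2)(x-\gamma z)^2$. Substitution gives $\Delta(1)=0$ and $\Delta(0)=\gamma^2gz^2$. Hence
$$\Delta(\beta)=(1-\beta)\left[\gamma^2gz^2+(1+\rho^2)\beta(x-\gamma z)^2\right]\ge\beta(1-\beta)(x-\gamma z)^2.$$
The claim follows from $x-y=(1-\beta)(x-\gamma z)$ and $\mu(1-\beta)/(1-\mu)\le\beta$. ∎

Let $\theta_t=w_t-w^*$, $y_t=e_t^T\theta_t$ and $z_t=e_{t-1}^T\theta_t$. Assumption 1 gives $y_t=\gamma(1-\beta_t)z_t+\beta_tx_t$, so Lemma 2 applies at every step. Let $W_t$ be the corresponding value of $W$.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold and that the preferences have lookahead $\ell$ and floor $\mu$. Let $\rho\in(\eta,\gamma]$, $\zeta\in(0,1)$, $K\in\{\ell,\infty\}$ and $Z_t=\sum_{0\le j<K}\zeta^j\varepsilon_{t+j}$. Then*
$$\limsup_{T\to\infty}\Big\langle W-\frac{2\rho}{\gamma}(y-\zeta z)Z\Big\rangle_T\le0\qquad\text{and}\qquad\lim_{T\to\infty}\langle xZ\rangle_T=0.$$

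The proof, in Appendix A.2, tracks $\|\theta_t\|^2$ and sums by parts. The freedom to discount the noise at a rate $\zeta$ different from $\gamma$ is what makes the final bound sharp.

The next lemma identifies the limit of PTD in our examples. It is the convergence theorem of Anand and Precup (2021) on an enlarged chain. We include a proof in Appendix A.3 that allows zero preferences.

**Lemma 4.** *Suppose that Assumption 2 holds and that $(s_t,r_{t+1},s_{t+1},\beta_t)$ is a function of a finite, irreducible, aperiodic Markov chain. Taking expectations in stationarity, suppose that $\mathbb E[\beta_t\phi_t\phi_t^T]$ is positive definite, and let*
$$\mathbf A=\mathbb E[e_t(\phi_t-\gamma\phi_{t+1})^T]=\mathbb E[(e_t-\gamma e_{t-1})\phi_t^T],\qquad\mathbf b=\mathbb E[e_tr_{t+1}].$$
*Then $\mathbf A$ is positive definite, $w_t\to w_\infty=\mathbf A^{-1}\mathbf b$ almost surely, and $\mathcal E\ge\mathbb E[\beta_t(w_\infty^T\phi_t-v(s_t))^2]$.*

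We can now state our main theorem. We read $\mu^{-1/2}$ as $\infty$ when $\mu=0$.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and consider problems that satisfy Assumptions 1 and 2.*

*(a) Every preference sequence with lookahead $\ell$ and floor $\mu$ satisfies*
$$\mathcal E\le\min\{\kappa_\ell,\mu^{-1/2}\}\,V\le\min\{\ell,\sqrt H,\mu^{-1/2}\}\,V.$$

*(b) The supremum of $\mathcal E/V$, over problems with $V>0$ and preferences with lookahead $\ell$, equals $\kappa_\ell$. One feature and binary preferences suffice to approach it.*

*(c) For every $\ell\ge1$ and $\mu\le1/2$, some problem with one feature, lookahead $\ell$ and floor $\mu$ has $\mathcal E/V\ge\min\{\ell,\sqrt H,\mu^{-1/2}\}/1250$.*

*(d) For every $\ell\ge1$ and $\gamma\ge1/2$, some tabular problem with lookahead $\ell$ has $\mathcal E/V\ge\min\{\ell,\sqrt H\}/500$.*

*In the examples for (b)–(d), the iterates converge almost surely, and their limit has the stated error.*

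*Proof.* Apply Lemma 3 with $\zeta=\rho$ and $K=\ell$. Completing the square in $y_t-\rho z_t$ gives
$$W_t-\frac{2\rho}{\gamma}(y_t-\rho z_t)Z_t\ \ge\ g\beta_tx_t^2-\frac{\rho^2}{\gamma^2}Z_t^2.\tag{3}$$
The $\varepsilon_t$ are orthogonal, so $\mathbb E Z_t^2\to\sigma^2S_\ell(\rho)$. Therefore $g\,\mathcal E\le\rho^2\sigma^2S_\ell(\rho)/\gamma^2$. Taking the infimum over $\rho$ gives $\mathcal E\le\kappa_\ell V$.

Now let $\mu>0$ and $\chi=1-\sqrt\mu$. Apply Lemma 3 with $\rho=\gamma$, $\zeta=\gamma\chi$ and $K=\infty$, so that $g=1-\gamma^2$. We have
$$y_t-\zeta z_t=\chi(y_t-\gamma z_t)+\sqrt\mu\,(y_t-x_t)+\sqrt\mu\,x_t.$$
Completing two squares gives
$$W_t-2(y_t-\zeta z_t)Z_t\ \ge\ (1-\gamma^2)\beta_tx_t^2-(\chi^2+1-\mu)Z_t^2-2\sqrt\mu\,x_tZ_t.$$
The last term averages to zero by Lemma 3, and $\lim_t\mathbb EZ_t^2\le\sigma^2/(1-\chi^2)$. Hence
$$\mathcal E\le\frac{\chi^2+1-\mu}{1-\chi^2}\,V=\frac{2(1-\sqrt\mu)}{\sqrt\mu\,(2-\sqrt\mu)}\,V\le\mu^{-1/2}V.$$
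Together with Lemma 1, this proves (a). Parts (b)–(d) are proved by the constructions in Section 6. ∎

**Consequences:** With $\ell=0$ we get $\mathcal E=0$, so preferences may be adapted from past data in any way and at any speed.

For $\ell\ge1$, the natural benchmark is Monte Carlo regression weighted by the same stationary preferences. Its error is the orthogonal projection of $G_t-v(s_t)$ onto the features in the $\beta$-weighted inner product, so its weighted squared error is at most $V$. Since $\kappa_1=1$, PTD meets this benchmark even when its preferences are driven by the current TD-error. Longer hindsight can cost a factor of order $\sqrt H$, even without function approximation. A floor removes this dependence on the horizon. For instance, $\mu=0.01$ guarantees $\mathcal E\le10V$ for every $\gamma$.

These guarantees fail if updating and bootstrapping are controlled separately.

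**Counterexample 1:** Replace the trace in (1) by $e_t=\gamma\lambda_te_{t-1}+\omega_t\phi_t$, with $\lambda_t\in[0,1]$ and $\omega_t\ge0$. Take one state, $\phi=1$, and fair rewards $\pm1$, so that $v=0$ and $V\le H$. Use $(\lambda_+,\omega_+)$ or $(\lambda_-,\omega_-)$ according to the sign of $r_{t+1}$, where $\omega_++\omega_->0$. This rule has lookahead $1$.

The mean trace is $\bar e=(\omega_++\omega_-)/(2-\gamma\lambda_+-\gamma\lambda_-)$. We have $\mathbf A=(1-\gamma)\bar e>0$ and $2\mathbf b=\gamma(\lambda_+-\lambda_-)\bar e+\omega_+-\omega_-$. The convergence argument of Appendix A.3 applies, and
$$w_\infty=H\,\frac{\omega_+(1-\gamma\lambda_-)-\omega_-(1-\gamma\lambda_+)}{\omega_++\omega_-}.$$
Fix the two settings and let $\gamma\to1$. The squared error is of order $HV$ unless $\omega_+(1-\lambda_-)=\omega_-(1-\lambda_+)$. Thus, among rules whose settings do not depend on $\gamma$, only PTD (up to a rescaled step size) and Monte Carlo ($\lambda\equiv1$) avoid a factor $H$.

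## 5. Related work

The closest work is Anand and Precup (2021), whose theory covers $\beta_t=\beta(s_t)$. Bertsekas and Tsitsiklis (1996, Section 5.3) and Yu et al. (2018) allow trace parameters that depend on the past. The latter obtain Bellman equations from randomized stopping times. That route is closed for $\ell\ge1$, because the bootstrapping times are no longer stopping times.

Chelu et al. (2022) obtain stability from the coupling $\omega\propto1-\gamma\lambda$. Section 6.3 shows that our lower bound applies to it as well. Ma (2024) studies adaptive emphasis under an independence assumption between the emphasis and the returns, which excludes the effect studied here.

Outcome-dependent weights appear in prioritized replay (Schaul et al., 2016) and self-imitation (Oh et al., 2018), and prioritization is known to move the fixed point (Fujimoto et al., 2020). Mihatsch and Neuneier (2002) use such a shift deliberately to obtain risk sensitivity, and Counterexample 1 with $\lambda\equiv0$ is an instance of their mechanism. We know of no earlier matching bounds for bootstrapping chosen in hindsight.

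Our proofs use several standard ideas. Schapire and Warmuth (1996) used the squared parameter distance for worst-case TD analysis. Lemma 2 is a dissipation inequality in the sense of Willems (1972). The positivity of the TD quadratic form is central to Tsitsiklis and Van Roy (1997), and its Dirichlet decomposition, used in Section 6.3, appears in Ollivier (2018). Appendix A.3 uses a perturbed-state argument of the kind in Kushner and Yin (2003).

## 6. Illustrations

The three examples below prove the lower bounds of Theorem 1. Each has a *hub* state with a self-loop and preference $1$. A *trip* is an excursion from the hub, and a *rate* is a stationary frequency per time step. In each example, $\beta_t$ depends on a finite window of states, finitely-valued rewards and coins. Such windows form a finite, irreducible, aperiodic chain, so Lemma 4 applies.

### 6.1 Tabular

A table cannot confuse the two directions of a corridor through aliasing. Selection can create the same confusion, by pairing each winning trip with a rare trip in the opposite direction.

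**Task description:** Let $m=\min\{\ell,\sqrt H\}$, $L=\lceil m/2\rceil$ and $n=2L-1$. Then $n\le\ell$ and $L^2\le H$. The states are the hub, positions $1,\dots,n$, and a waiting state $f$. Positions $0$ and $n+1$ both denote the hub. For small $p,q>0$:

- The hub moves to position $1$ with probability $1-3p$. It moves to position $n$, to $f$, or to itself with probability $p$ each.
- Position $i$ moves to $i+1$ with probability $1-p$, and otherwise to $i-1$.
- State $f$ stays with probability $\gamma$, and otherwise moves to position $L$.

Leaving position $L$ pays $1$ with probability $q$, independently of the move. All other rewards are $0$.

**Setup:** Let $\nu$ be the rate of trips whose path is exactly $1,\dots,n$. Away from the hub, the preference is $0$ except in three cases, where it is $1$:

1. Throughout trips with path $1,\dots,n$ and reward $1$. These have rate $\nu q$.
2. Throughout trips with path $n,\dots,1$ and reward $0$, thinned by an independent coin to rate $\nu q$.
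3. On trips that start at $f$, thinned by an independent coin to rate $\nu q/L$, up to and including the first visit to position $L$.

The thinning is possible for small $q$. The lookahead is at most $n\le\ell$.

**Observations:** The TD-errors telescope between consecutive preferred times. So $\mathbf Aw=\mathbf b$ says that each entry is the average, over preferred visits, of the discounted rewards up to the next preferred time plus the discounted entry at that time. This is a monotone contraction with non-negative rewards, so all entries of the solution are non-negative. They satisfy
$$
\begin{aligned}
2w(i)&=\gamma\,[w(i-1)+w(i+1)]\qquad(1\le i\le n,\ i\ne L),\\
(2+1/L)\,w(L)&\ge1+\gamma\,[w(L-1)+w(L+1)],\\
w(f)&=\gamma\,[\gamma w(f)+(1-\gamma)w(L)].
\end{aligned}
$$
A simple random walk started at $L-1$ reaches $\{0,L\}$ after a time $\tau$ with mean $L-1$, and ends at $0$ with probability $1/L$. The first equation therefore gives
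$$\gamma w(L-1)\ge w(L)\,\mathbb E[\gamma^{\tau+1};\text{ ends at }L]\ge w(L)\Big(1-\frac1L-\frac LH\Big)\ge w(L)\Big(1-\frac2L\Big).$$
The same bound holds for $\gamma w(L+1)$. The second line then yields $w(L)\ge L/5$, and the third yields $w(f)=\gamma w(L)/(1+\gamma)\ge L/15$.

Preferred visits to $f$ have rate $\nu qH/L$, and $0\le v\le qH$. Let $d(L)$ be the stationary probability of position $L$. Then $\sigma^2=q\,d(L)+O(q^2)$ and $V\le H\sigma^2$, so
$$\liminf_{q\to0}\frac{\mathcal E}{V}\ge\frac{L}{225}\cdot\frac{\nu}{d(L)}.$$
As $p\to0$, the stationary law tends to the uniform law on the hub and the $n$ positions, so $\nu/d(L)\to1$. Since $L\ge m/2$, part (d) follows. ∎

### 6.2 Linear setting

**Task description:** Let $\ell\ge1$, as the case $\ell=0$ follows from (a). With probability $1/2$, the hub leads into a one-way corridor that returns to the hub. The positions form a finite interval of integers $k>-\ell$ containing $0$. Leaving position $0$ pays $1-q$ with probability $q$ (a win), and $-q$ otherwise. All other rewards are $0$. Thus $v=0$, and Assumption 1 holds with $w^*=0$.

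**Setup:** There is one feature, equal to $0$ at the hub and to $\varphi_k$ at position $k$. We extend $\varphi$ by zero to all integers. The preference is $1$ throughout winning trips and $0$ throughout losing trips. This has lookahead $\ell$.

**Observations:** Let $\nu$ be the rate of trips, and let $D=\sum_k\varphi_k(\varphi_k-\gamma\varphi_{k-1})$. Then
$$\mathbf A=\nu qD,\qquad\mathbf b=\nu q(1-q)\varphi_0,\qquad\sigma^2=\nu q(1-q).$$
Lemma 4 gives $\mathcal E\ge\nu q\,w_\infty^2\|\varphi\|^2$, that is,
$$\frac{\mathcal E}{V}\ge(1-q)(1-\gamma^2)\,\frac{\varphi_0^2\,\|\varphi\|^2}{D^2}.\tag{4}$$
The right side is continuous on non-zero square-summable sequences, because $D\ge(1-\gamma)\|\varphi\|^2$. We may therefore choose any such $\varphi$ that vanishes for $k\le-\ell$, and truncate it afterwards.

For $\rho\in[\eta,\gamma]$, write $S=S_\ell(\rho)$. Let $u_k=\rho^{-k}$ for $-\ell<k\le0$, and $u_k=0$ otherwise. Set $\varphi_k=\sum_{j\ge0}\rho^ju_{k-j}$. Then
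$$\varphi_k-\rho\varphi_{k-1}=u_k,\qquad\|u\|^2=S,\qquad\varphi_k=\rho^kS\quad(k\ge0).$$
Squaring the first identity and summing over $k$ gives
$$S=\frac{2\rho}{\gamma}D-g(\rho)\|\varphi\|^2.\tag{5}$$
The function $g(\rho)\|\varphi\|^2-S$ is continuous in $\rho$. It is negative at $\rho=\eta$. At $\rho=\gamma$ it is at least $S^2-S\ge0$. It therefore vanishes at some $\rho\in(\eta,\gamma]$. For this $\rho$, equation (5) gives $D=\gamma S/\rho$, so
$$(1-\gamma^2)\frac{\varphi_0^2\|\varphi\|^2}{D^2}=\frac{(1-\gamma^2)\rho^2S}{\gamma^2g(\rho)}\ge\kappa_\ell.$$
Truncating $\varphi$ and letting $q\to0$ in (4) shows that the supremum is at least $\kappa_\ell$. With (a), this proves (b). ∎

### 6.3 Linear setting with a floor

This example needs no rare outcomes. The reward is a fair coin, and at least half of all time steps have preference $1$.

**Task description:** Let $m=\min\{\ell,\sqrt H,\mu^{-1/2}\}$ and $L=\lfloor m\rfloor\ge m/2$. Use the corridor of Section 6.2 with positions $-L<k\le L+\lceil H\rceil$, and a fair reward $\pm1$ on leaving position $0$.

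**Setup:** The feature is a tent followed by a plateau: $\varphi_k=1-|k|/L$ for $k\le L$, and $\varphi_k=L^{-1/2}$ for $k>L$. The preference is $\mu$ at the positions $|k|<L$ of losing trips, and $1$ everywhere else. The lookahead is $L\le\ell$.

**Observations:** We bound the contribution of a trip to $\sum_t(e_t-\gamma e_{t-1})\phi_t$. On the tent, $\sum\varphi_k^2\le\sum\varphi_k=L$.

- On a winning trip, the tent contributes $(1-\gamma)\sum\varphi_k^2+\frac\gamma2\sum(\varphi_k-\varphi_{k-1})^2\le L/H+1/L\le2/L$.
- On a losing trip, the trace is non-negative, so the tent contributes at most $\mu\sum\varphi_k^2\le\mu L\le1/L$.
- The plateau contributes $[1+(\lceil H\rceil-1)/H]/L\le2/L$.

Hence $0<\mathbf A\le7\nu/(2L)$. The trace at position $0$ is $1$ on a winning trip, and at most $\mu L\le\sqrt\mu\le2^{-1/2}$ on a losing trip. So $\mathbf b\ge\nu/7$ and $w_\infty\ge L/25$. The plateau alone gives
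$$\mathcal E\ge\nu Hw_\infty^2/L\ge\nu HL/625.$$
Since $V\le\nu H$, part (c) follows. ∎

The same calculation covers the coupling $\omega=1-\gamma\lambda$ of Chelu et al. (2022), for $\gamma\ge1/2$ and with the error weighted by $\omega$. Take $\lambda=1$ on the tent of losing trips and $\lambda=0$ elsewhere. All three contributions are then positive, and the bounds above hold with $\mu=1-\gamma$.

## 7. Conclusions and Future Work

We found the exact worst-case error of PTD when its preferences may depend on the data. Dependence on the past costs nothing. One step of hindsight costs at most the variance of the return. Further hindsight multiplies the worst case by $\kappa_\ell$, which grows to about $0.92\sqrt H$, and a small floor on the preferences prevents this growth.

Our results are asymptotic and assume that the preferred values can be represented. The error $\mathcal E$ is weighted by the preferences without normalization, so the upper bounds say less when preferred states are rare. The exact constant with a positive floor remains open. Our tabular example also relies on rare trips, and we do not know whether tables do better than general features when a constant fraction of the rewards at every state is selected.

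## A. Appendix: Proofs

### A.1 Proof of Lemma 1

We have $\gamma^2g(\rho)=\rho^2(1-\gamma^2)-(\gamma-\rho)^2$. So the expression in (2) is at least $S_\ell(\rho)$, with equality at $\rho=\gamma$. Hence
$$S_\ell(\eta)\le\kappa_\ell\le S_\ell(\gamma)\le\ell.$$
This gives $\kappa_0=0$ and $\kappa_1=1$. It also gives $\kappa_\ell\to\ell$, because $\eta\to1$ as $\gamma\to1$.

For $\ell=\infty$, substitute $c=2\rho/(1+\rho^2)$, which ranges over $(\gamma,\,2\gamma/(1+\gamma^2)]$. The expression in (2) becomes
$$\frac{(1-\gamma^2)\,c^2}{4\gamma(c-\gamma)\sqrt{1-c^2}}.$$
At $c=2\gamma/(1+\gamma)$ it equals $\sqrt H\,(1+\gamma)/\sqrt{1+3\gamma}\le\sqrt H$. So $\kappa_\ell\le\kappa_\infty\le\sqrt H$.

Finally, write $c=1-\xi/H$, where $(1-\gamma)/(1+\gamma^2)\le\xi<1$. The expression equals
$$\sqrt H\cdot\frac{(1+\gamma)c^2}{4\gamma\sqrt{1+c}}\cdot\frac1{(1-\xi)\sqrt\xi}.$$
As $\gamma\to1$, the middle factor tends to $1/(2\sqrt2)$ uniformly in $c$. The last factor has minimum $3\sqrt3/2$, at $\xi=1/3$. Their product is $3\sqrt6/8$. ∎

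### A.2 Proof of Lemma 3

Constants in this proof may depend on the problem, the step-size parameters, $w_0$, $w^*$, $\rho$ and $\zeta$. They do not depend on time or on the sample path. Let $N_t=1+\|\theta_t\|$ and $M_t=\mathbb EN_t^2$.

*One step.* By induction, $\|e_t\|\le\max_s\|\phi(s)\|$. Hence $x_t,y_t,z_t=O(N_t)$ and $\theta_{t+1}-\theta_t=O(\alpha_tN_t)$. It follows that $N_{t+1}=O(N_t)$ and $z_{t+1}=y_t+O(\alpha_tN_t)$. The TD-error in (1) is $\varepsilon_t+\gamma x_{t+1}-x_t+O(\alpha_tN_t)$. Therefore
$$\|\theta_{t+1}\|^2-\|\theta_t\|^2=2\alpha_t\big[y_t\varepsilon_t-(y_t-\gamma z_t)x_t+\gamma(z_{t+1}x_{t+1}-z_tx_t)\big]+O(\alpha_t^2N_t^2).\tag{6}$$
Lemma 2 gives
$$\frac{2\rho}{\gamma}(y_t-\gamma z_t)x_t\ge W_t+\rho^2(z_{t+1}^2-z_t^2)-O(\alpha_tN_t^2).\tag{7}$$

*The noise.* We have $\varepsilon_t=Z_t-\zeta Z_{t+1}+\zeta^K\varepsilon_{t+K}$, where the last term is absent if $K=\infty$. If $K=\ell<\infty$, then $y_t$ is $\mathcal F_{t+\ell}$-measurable, so $\mathbb E[y_t\varepsilon_{t+K}]=0$. Since $Z_t$ is bounded, in both cases
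$$\mathbb E[y_t\varepsilon_t]=\mathbb E[(y_t-\zeta z_t)Z_t]-\zeta\,\mathbb E[z_{t+1}Z_{t+1}-z_tZ_t]+O(\alpha_tM_t).\tag{8}$$

*Summation.* Define
$$U_t=W_t-\frac{2\rho}{\gamma}(y_t-\zeta z_t)Z_t,\qquad h_t=\mathbb E\Big[2\rho z_tx_t-\rho^2z_t^2-\frac{2\rho\zeta}{\gamma}z_tZ_t\Big]=O(M_t).$$
Multiply (6) by $\rho/\gamma$, take expectations, and insert (7) and (8):
$$\frac\rho\gamma\,\mathbb E\big[\|\theta_{t+1}\|^2-\|\theta_t\|^2\big]+\alpha_t\,\mathbb EU_t\le\alpha_t(h_{t+1}-h_t)+C\alpha_t^2M_t.$$
Assumption 2 implies $0\le\alpha_t-\alpha_{t+1}=O(\alpha_t^2)$. Summation by parts thus gives
$$\frac\rho\gamma\,\mathbb E\|\theta_T\|^2+\sum_{t<T}\alpha_t\,\mathbb EU_t\le C\Big(1+\alpha_TM_T+\sum_{t<T}\alpha_t^2M_t\Big).\tag{9}$$

*Growth of the weights.* Use (9) first with $\zeta=\rho$. The algebraic inequality (3) gives $U_t\ge-C$. Each $M_t$ is finite and $\alpha_T\to0$, so the term $\alpha_TM_T$ can be absorbed on the left for large $T$. After enlarging $C$,
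$$M_T\le C(1+\tau_T)+C\sum_{t<T}\alpha_t^2M_t\qquad\text{for all }T.$$
Since $\sum\alpha_t^2<\infty$, the discrete Gronwall inequality gives $M_T=O(1+\tau_T)$.

Now take any $\zeta$. As $\tau_T\to\infty$, dominated convergence gives $\sum_{t<T}\alpha_t^2(1+\tau_t)/\tau_T\to0$. The right side of (9) is therefore $o(\tau_T)$, which proves the first claim.

*The second claim.* We have $\mathbb E[v(s_t)Z_t]=0$, so only $w_t^T\phi_tZ_t$ matters. Let $R_t=\sum_{t\le i<T}\alpha_iZ_i\phi_i$. For each fixed $j\ge0$, the vectors $\phi_i\varepsilon_{i+j}$ are orthogonal in $L^2$. Hence
$$\|R_t\|_{L^2}\le C\sum_{j\ge0}\zeta^j\Big(\sum_{i\ge t}\alpha_i^2\Big)^{1/2}=O\big((t+1)^{1/2-a}\big).$$
Summation by parts gives
$$\sum_{t<T}\alpha_tZ_t\phi_t^Tw_t=R_0^Tw_0+\sum_{t<T}R_{t+1}^T(w_{t+1}-w_t).$$
By Cauchy–Schwarz, its expectation is at most $C+C\sum_{t<T}\alpha_t\sqrt{M_t}\,(t+1)^{1/2-a}$ in absolute value. This is $o(\tau_T)$, because $M_t\,t^{1-2a}=O(t^{2-3a}\log t)\to0$. ∎

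### A.3 Proof of Lemma 4

*Positivity.* For a vector $u$, apply Lemma 2 with $\rho=\gamma$, $\mu=0$, $x=u^T\phi_t$ and $z=u^Te_{t-1}$, so that $y=u^Te_t$. In stationarity $\mathbb Ey^2=\mathbb Ez^2$. Hence, for $u\ne0$,
$$2u^T\mathbf Au\ge(1-\gamma^2)\,\mathbb E[\beta_t(u^T\phi_t)^2]>0.$$

*Convergence.* Let $A_t=e_t(\phi_t-\gamma\phi_{t+1})^T$ and $b_t=e_tr_{t+1}$. These are bounded. Keeping only the last $j$ terms of the trace changes them by $O(\gamma^j)$, and the underlying chain mixes geometrically. So their means converge geometrically to $\mathbf A$ and $\mathbf b$, and their covariances decay geometrically with the lag.

The sums of the first $T$ terms of $A_t-\mathbf A$ and of $b_t-A_tw_\infty$ therefore have second moment $O(T)$. Fix $a'\in(2/3,a)$. Chebyshev's inequality and the Borel–Cantelli lemma show that these sums are almost surely $O(T^{a'})$ along $T=j^3$. The gaps between cubes are $O(T^{2/3})$, so the same bound holds for all $T$. By summation by parts, the tails
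$$Q_t=\sum_{i\ge t}\alpha_i(A_i-\mathbf A),\qquad c_t=\sum_{i\ge t}\alpha_i(b_i-A_iw_\infty)$$
exist and tend to zero almost surely.

Put $\vartheta_t=w_t-w_\infty$ and $u_t=(I-Q_t)\vartheta_t+c_t$. The update (1) gives
$$u_{t+1}=u_t-\alpha_t\mathbf A\vartheta_t-Q_{t+1}(\vartheta_{t+1}-\vartheta_t)=(I-\alpha_t\mathbf A)u_t+o(\alpha_t)(1+\|u_t\|).$$
As $\mathbf A$ is positive definite, there is $c>0$ such that $\|u_{t+1}\|\le(1-c\alpha_t)\|u_t\|+o(\alpha_t)$ for large $t$. Since $\sum\alpha_t=\infty$, we get $u_t\to0$, and hence $w_t\to w_\infty$.

*The error.* Let $\bar x_t=w_\infty^T\phi_t-v(s_t)$, which is bounded. Then $x_t^2\ge\bar x_t^2-C\min\{1,\|w_t-w_\infty\|\}$. By bounded convergence, $\liminf_t\mathbb E[\beta_tx_t^2]$ is at least the stationary value of $\mathbb E[\beta_t\bar x_t^2]$. The same bound follows for $\mathcal E$. ∎
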